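# How short can the data window be? A rank threshold for online data-driven control of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched linear system with unknown modes, $n$ states and $m$ inputs can be stabilized by solving, at every step, a data-based LQR program on the last $T$ noise-free samples. Existing guarantees take $T\ge 2(m+1)n+2m-1$, so that a window straddling a switch still contains a complete experiment on one mode. We show that no such experiment is needed. Let $r\le n$ be the largest rank of a jump of $[B\ A]$. For controllable modes, small random excitation and slow switching, $T\ge n+m+r$ gives the same gain bound and exponential stability, with probability one. For $n\ge2$ this length is optimal in the worst case. Moreover, from any controllable mode with invertible $A$, almost every jump of rank $r\le n-2$ causes unbounded overshoot when $n+m\le T<n+m+r$. In that range the state still converges exponentially with probability one under sufficiently slow switching, but with a random constant. The results rest on a fundamental lemma for a trajectory that crosses a switch.

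## 1 Introduction

By the fundamental lemma of Willems *et al.* [2], one sufficiently exciting trajectory of a controllable linear system spans all of its transitions. This makes it possible to compute the linear quadratic regulator (LQR) from data through a semidefinite program (SDP) [3,4].

Rotulo, De Persis and Tesi [1] run this SDP on a sliding window of closed-loop data in order to control an unknown switched system. After a switch the window mixes two modes, and the resulting gain need not stabilize either of them. They prove that the gain is nevertheless bounded by a constant depending only on the modes, which yields exponential stability under slow switching. Their argument requires
$$T\ge 2N-1,\qquad N=(m+1)n+m,$$
so that one of the two modes always contributes a persistently exciting experiment of length $N$.

The extension to noisy data in [5] keeps this requirement. The mode-detection scheme of [6] uses shorter online experiments, but needs data collected beforehand from each mode. For a single system, van Waarde [7] showed that $n+m$ designed or random inputs suffice. Inserting this into the argument of [1] gives $T\ge2(n+m)-1$. That is the limit of the argument, since a shorter window can split into two parts neither of which identifies its mode.

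Several other works concern data from more than one source. Short trajectories of one system can be pooled [8]. General position of regressors under random inputs is used in switched system identification [9], and sums of mode behaviors arise for piecewise affine systems [10]. Finally, [11] shows that the SDP returns the zero gain when noise gives the stacked data matrix full row rank. To our knowledge, it has not been asked whether the window needs to identify either mode, or what determines its shortest admissible length.

*Our contribution*

We answer both questions for the controller of [1] with random excitation. Let $r$ be the largest rank of the difference between two modes $[B_i\ A_i]$, all assumed controllable.

(i) We compute the generic rank of the data from a trajectory that crosses a switch. Generically, $n+m+r$ consecutive samples span every transition of one of the two modes, even if neither mode contributes $n+m$ of them (Theorem 1).

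(ii) Consequently, the gain bound and the slow-switching stability result of [1] hold almost surely for $T\ge n+m+r$ (Theorem 2). The length $2n+m$ always suffices, and $n+m+1$ suffices for rank-one changes. For almost every family of modes and $T\ge2n+m$, the gain bound needs no dwell time after an initial switch-free interval (Theorem 3).

(iii) For $n\ge2$ the threshold is exact in the worst case. It is also exact for every initial mode with invertible $A$ and almost every jump of rank $r\le n-2$ (Theorem 4).

(iv) For $n+m\le T<n+m+r$, almost sure exponential convergence survives under small excitation and sufficiently slow switching (Theorem 5).

The guarantees in [1] are deterministic for a suitably selected excitation. Ours hold with probability one for a random excitation, which is the kind used in the simulations of [1]. The lower bound concerns this control law, and all data are noise-free.

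Section 2 describes the controller and Section 3 studies mixed data. Section 4 contains the closed-loop results, Section 5 gives two examples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Preliminaries and problem statement

### 2.1 Notation

Time intervals $[a,b]$ consist of integers, $(u,x)$ is a stacked vector, and $\|\cdot\|$ is the Euclidean or induced norm. "Almost every" refers to Lebesgue measure. We repeatedly use that a nonzero polynomial is nonzero almost everywhere. Transposes of complex vectors are taken without conjugation. Throughout,
$$d:=n+m .$$

### 2.2 The sliding-window controller

Consider
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $\sigma$ takes values in a finite set $\mathcal I$. The switching instants are $k_1<k_2<\cdots$. We put $k_0=0$ and define the dwell time by $\tau=\min_s(k_{s+1}-k_s)$.

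At time $k$ the controller of [1] forms
$$U_{k-1}=[u(k-T)\ \cdots\ u(k-1)],\qquad X_{k-1}=[x(k-T)\ \cdots\ x(k-1)],$$
and $X_k=[x(k-T+1)\ \cdots\ x(k)]$. It then solves
$$\min_{\gamma,Q,P,L}\gamma\quad\text{subject to}\quad
\begin{cases}
X_kQP^{-1}Q^\top X_k^\top-P+I\preceq0,\\
P\succeq I,\qquad X_{k-1}Q=P,\\
L\succeq U_{k-1}QP^{-1}Q^\top U_{k-1}^\top,\\
\operatorname{Tr}P+\operatorname{Tr}L\le\gamma .
\end{cases}\tag{2}$$
With an optimal solution, it applies
$$u(k)=K(k)x(k)+\varepsilon(k)\|x(k)\|,\qquad K(k)=U_{k-1}QP^{-1}.\tag{3}$$
To make the loop always defined, we put $K(k)=0$ if (2) is infeasible.

### 2.3 Problem formulation

Write $\Theta_i=[B_i\ A_i]$. We call $z(k)=(u(k),x(k))$ a *regressor* and $w(k)=(u(k),x(k),x(k+1))$ a *sample*. Points of the sample space $\mathbb R^{d+n}$ are written $(u,x,y)$. Define the graph of mode $i$ and the data space by
$$\mathcal G_i=\{(z,\Theta_iz):z\in\mathbb R^d\},\qquad \mathcal R(k)=\operatorname{span}\{w(k-T),\dots,w(k-1)\}.$$
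The *jump ranks* are
$$r_{ij}=\operatorname{rank}(\Theta_j-\Theta_i),\qquad r=\max_{i,j}r_{ij}\le n .$$
The space
$$\mathcal G_i+\mathcal G_j=\{(z,\Theta_iz+y'):\ z\in\mathbb R^d,\ y'\in\operatorname{im}(\Theta_j-\Theta_i)\}\tag{4}$$
has dimension $d+r_{ij}$. The following assumptions are in force throughout.

**Assumption 1.** Every pair $(A_i,B_i)$ is controllable. In particular, every $\Theta_i$ is onto.

**Assumption 2.** The vectors $\varepsilon(k)$ are independent and uniform on the ball $\{\varepsilon\in\mathbb R^m:\|\varepsilon\|\le\delta\}$, where $\delta>0$. The signal $\sigma$ and the offline data $w(-T),\dots,w(-1)$ are deterministic.

**Assumption 3.** We have $T\ge d$, $x(0)\ne0$ and $k_1\ge T+n$. The offline data form a trajectory of mode $\sigma(0)$ and span $\mathcal G_{\sigma(0)}$.

Such offline data exist for every prescribed $x(0)$. Indeed, from any initial state a controllable system has a trajectory of $d$ independent samples [7, Thm. 1]. This applies to the time-reversed mode, whose input ranges over $\ker\Theta_i$ and which is controllable because any two states can be joined.

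**Problem 1.** Find the smallest $T$ for which (2)–(3) guarantees a deterministic bound on the gain and exponential stability under slow switching. Determine what happens for shorter windows of length at least $d$.

## 3 Data collected across a switch

We first express (2) in terms of the data space. Given a subspace $\mathcal R\subseteq\mathbb R^{d+n}$, call $(K,F)$ *admissible* if $F$ is Schur and $(Kx,x,Fx)\in\mathcal R$ for all $x$. Call $\mathcal R$ *stabilizable* if it has an admissible pair. The cost of such a pair is
$$J(K,F)=\operatorname{Tr}\Pi,\qquad \Pi=\sum_{t\ge0}(F^\top)^t(I+K^\top K)F^t\succeq I .$$

**Lemma 1.**

(i) If $\mathcal R$ is stabilizable, then $J$ has a unique minimizer $(K,F)$. We denote its gain by $K[\mathcal R]$ and its cost by $\gamma[\mathcal R]$. With the corresponding $\Pi$, the pair $(Kx,Fx)$ minimizes $\|u\|^2+y^\top\Pi y$ subject to $(u,x,y)\in\mathcal R$, for every $x$.

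(ii) Program (2) is feasible if and only if $\mathcal R(k)$ is stabilizable, and then $K(k)=K[\mathcal R(k)]$.

(iii) If $\mathcal R$ contains a stabilizable subspace $\mathcal R'$, then $\mathcal R$ is stabilizable and $\|K[\mathcal R]\|^2\le\gamma[\mathcal R']-n$.

(iv) Among subspaces of a fixed dimension, the stabilizable ones form an open set on which $K[\cdot]$ is continuous.

For $\mathcal R=\mathcal G_i$ we obtain the LQR solution of mode $i$, denoted by $K_i,F_i,\Pi_i,\gamma_i$. By (iii), the gain is bounded whenever $\mathcal R(k)$ contains some $\mathcal G_i$. It does not matter which modes generated the samples that span $\mathcal G_i$.

The next lemma transfers statements about almost every trajectory to the closed loop.

**Lemma 2.** Almost surely, $x(k)\ne0$ for all $k\geq 0$, and $\mathcal R(k)=\mathcal G_{\sigma(0)}$ for $0\le k\le k_1$. For $n\le a\le k$, the vector $(x(a),u(a),\dots,u(k))$ has a density.

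Fix two modes, labelled 1 and 2. A trajectory of *type* $(p,q)$ follows mode 1 for $t\in[-p,-1]$ and mode 2 for $t\in[0,q-1]$. These trajectories form a vector space $\mathcal T_{p,q}$ with coordinates $(x(-p),u(-p),\dots,u(q-1))$. Discarding samples at either end is a linear surjection between such spaces, because $\Theta_1$ is onto.

Let $\varphi$ be a complex linear functional of the sample. On mode $i$ it acts as an output,
$$\varphi(u,x,A_ix+B_iu)=D_iu+C_ix .$$
Its *delay* $\nu_i(\varphi)$ is the index, counted from zero, of the first nonzero term of $D_i,\ C_iB_i,\ C_iA_iB_i,\dots$. By controllability $\nu_i\le n$, unless $\varphi$ vanishes on $\mathcal G_i$, in which case $\nu_i=\infty$. Let $\rho(\varphi)$ be the rank of the $p+q$ linear forms $\varphi(w(t))$ on the complexification of $\mathcal T_{p,q}$.

**Lemma 3.**

(a) If $\nu_1<\infty$, then $\rho\ge p+q-\min(\nu_2,q)$.

(b) If $\nu_2<\infty$, then $\rho\ge q$.

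(c) For $0\le j\le d$, the condition $\nu_2\ge j$ defines a subspace of codimension at least $j$ in the space of pairs $(D_2,C_2)$.

Thus each equation lost to the delay in (a) is offset by a constraint on $\varphi$ in (c). This gives a fundamental lemma across a switch, with no genericity assumption on the modes.

**Theorem 1.** For almost every trajectory of type $(p,q)$, the span $\mathcal R$ of its samples has the following properties.

(i) $\dim\mathcal R=\min\{\min(p,d)+\min(q,d),\ d+r_{12}\}$.

(ii) If $p+q\ge d+r_{12}$, then $\mathcal R$ contains $\mathcal G_1$ or $\mathcal G_2$. If also $p,q\ge r_{12}$, then $\mathcal R=\mathcal G_1+\mathcal G_2$.

(iii) If $p+q=d$, then $\mathcal R$ is the graph of a controllable pair.

**Proof.** We use a standard dimension count. Suppose that a family of functionals, taken up to scale, is parametrized by a complex variety of dimension less than $\ell$, and that each member has $\rho\ge\ell$. The pairs consisting of a parameter and a trajectory whose samples it annihilates form a variety of dimension less than $\dim\mathcal T_{p,q}$. Its projection to the trajectory space lies in a proper algebraic subset. Hence almost every real trajectory is annihilated by no member of the family.

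(i) Suppose first that $p,q\le d$ and $p+q=d+r_{12}$, so that $q\ge r_{12}$. Divide the nonzero functionals on $\mathcal G_1+\mathcal G_2$ into the following families.

- Those vanishing on $\mathcal G_1$ have projective dimension $r_{12}-1$. They do not vanish on $\mathcal G_2$, so $\rho\ge q\ge r_{12}$ by Lemma 3(b).
- For $j\in[0,q]$, those with $\nu_1<\infty$ and $\min(\nu_2,q)=j$ have projective dimension at most $d+r_{12}-j-1$ by Lemma 3(c). They have $\rho\ge d+r_{12}-j$ by Lemma 3(a).

The count applies to each family. For almost every trajectory, the samples are therefore a basis of $\mathcal G_1+\mathcal G_2$.

For general $p,q$, the stated dimension is clearly an upper bound. It suffices to attain it on one trajectory, and by discarding samples we may assume $p,q\le d$. If $p+q>d+r_{12}$, discard further samples to reach the case just proved. If $p+q<d+r_{12}$, restrict a trajectory with independent samples of a longer type $(p',q')$, where $p',q'\le d$ and $p'+q'=d+r_{12}$.

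(ii) If $p,q\ge r_{12}$, the dimension in (i) is $d+r_{12}$. Otherwise one mode contributes at least $d$ samples. These span its graph, by (i) applied to that part alone.

(iii) Consider first the functionals $\xi^\top z$ with $\xi\ne0$. They have $\nu_1<\infty$. Those with $\min(\nu_2,q)=j$ have projective dimension at most $d-j-1$, and $\rho\ge d-j$. So the regressors are a basis of $\mathbb R^d$ for almost every trajectory, and $\mathcal R$ is the graph of some pair.

By the Hautus test, that pair is uncontrollable only if $\mathcal R$ is annihilated by a functional
$$\varphi(u,x,y)=\pi^\top(y-\zeta x),\qquad \pi\in\mathbb C^n\setminus\{0\},\ \zeta\in\mathbb C .$$
These functionals have $\nu_1<\infty$, since mode 1 is controllable. If $\min(\nu_2,q)=j$, then $\pi^\top A_2^lB_2=0$ for $0\le l<j$. By controllability of mode 2, this forces $j<n$ and confines $\pi$ to a subspace of dimension at most $n-j$. Thus $\zeta$ and the direction of $\pi$ range over a variety of dimension at most $n-j$. Since $\rho\ge d-j>n-j$, the count applies again. ∎

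## 4 Stability analysis

Define
$$\kappa=\max_i\sqrt{\gamma_i-n},\qquad \beta=\max_i\|\Pi_i\|^{1/2},\qquad \alpha=\sqrt{1-\beta^{-2}}+\beta\delta\max_i\|B_i\| .$$
The constant $\kappa$ is the gain bound of [1]. Let $\bar\delta>0$ be the value of $\delta$ at which $\alpha=1$.

Call step $k$ *regular* if it lies in none of the intervals $[k_s,k_s+T-1]$, $s\ge1$. At a regular step the window contains only the active mode. Lemma 2 and Theorem 1(i) then give $K(k)=K_{\sigma(k)}$ almost surely.

The norm $\|x\|_i=(x^\top\Pi_ix)^{1/2}$ satisfies $\|x\|\le\|x\|_i\le\beta\|x\|$ and $\|F_ix\|_i^2\le(1-\beta^{-2})\|x\|_i^2$. So, if all steps in $[l,k-1]$ are regular,
$$\|x(k)\|\le\beta\alpha^{k-l}\|x(l)\| .\tag{5}$$

### 4.1 Windows of length at least $n+m+r$

Let $S(k)$ be the number of switches before time $k$, and put
$$\Gamma=\max\Big\{1,\ \max_i\big(\|A_i\|+(\kappa+\delta)\|B_i\|\big)\Big\},\qquad \mu=\beta(\Gamma/\alpha)^T .$$

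**Theorem 2.** Let $T\ge n+m+r$ and $\tau\ge T$. Then the following hold almost surely.

(i) For all $k\ge0$, program (2) is feasible and $\|K(k)\|\le\kappa$.

(ii) After a switch from $i$ to $j$ at time $k_s$,
$$K(k)=K[\mathcal G_i+\mathcal G_j],\qquad k\in[k_s+r_{ij},\ k_s+T-r_{ij}].$$

(iii) If $\delta<\bar\delta$, then for all $k\ge0$,
$$\|x(k)\|\le\beta\mu^{S(k)}\alpha^k\|x(0)\| .\tag{6}$$
In particular, if $\lambda\in(\alpha,1)$ and $\tau\ge\ln\mu/\ln(\lambda/\alpha)$, then $\|x(k)\|\le\beta\lambda^k\|x(0)\|$.

**Proof.** Lemma 2 covers $k\le k_1$. For $k>k_1$, the window starts after time $n$ and crosses at most one switch. It is therefore a trajectory of some type $(p,q)$ with $p+q=T$, and it has a density by Lemma 2. Theorem 1(ii) and Lemma 1 give (i) and (ii).

Part (iii) is the dwell-time argument of [1]. The interval $[0,k-1]$ contains at most $TS(k)$ steps that are not regular, and each multiplies the norm by at most $\Gamma$. The other steps form at most $S(k)+1$ runs, to which (5) applies. This proves (6). The last claim follows from $S(k)\le k/\tau$. ∎

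**Remark 1.** By (4), the gain in (ii) is the LQR gain of a plant with an additional, cost-free input acting along $\operatorname{im}(\Theta_j-\Theta_i)$. If this subspace contains $\operatorname{im}B_i$, Lemma 1(i) shows that the gain is zero. For $r_{ij}=n$ this is the mechanism found in [11] for noisy data. In these cases, each extra sample in the window adds one step without feedback after the switch.

For generic modes the minimum dwell time can be dropped.

**Theorem 3.** Let $T\ge2n+m$. For almost every family $(\Theta_i)_{i\in\mathcal I}$ and every switching signal with $k_1\ge T+n$, almost surely (2) is always feasible and $\|K(k)\|\le\kappa$. If $\delta<\bar\delta$, then (6) holds as well.

**Proof.** Fix a word of $2n+m$ modes. If some mode occurs at least $d$ times, cut the word at the first moment when a mode has occurred $d$ times, and let $f$ be the determinant of that mode's $d$ regressors. Otherwise, let $f$ be the determinant of all $2n+m$ samples. In both cases $f$ is a polynomial in the modes, the initial state and the inputs. Where $f\ne0$, the span of the samples contains some $\mathcal G_i$.

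To see that $f$ is a nonzero polynomial, choose a sequence $(u(t),x(t))$ freely. Generically, any $d$ of its regressors are independent. Its $2n+m$ samples are also generically independent, by Theorem 1(i) for the system $x(t+1)=v(t)$ with input $(u,v)$. Each mode occurs at most $d$ times in the retained word. We can therefore choose the $\Theta_i$ by interpolation so that the sequence is a trajectory, and then $f\ne0$.

There are finitely many words. Hence, for almost every family, each $f$ is a nonzero polynomial in the initial state and the inputs. Apply Lemma 2 to the first $2n+m$ samples of each window with $k>k_1$, and then use Lemma 1. The proof of (6) is unchanged. ∎

For these families, (6) gives exponential stability under an average dwell time [13]. If $S(k)\le S_0+k/\tau_a$ and $\tau_a\ge\ln\mu/\ln(\lambda/\alpha)$, then $\|x(k)\|\le\beta\mu^{S_0}\lambda^k\|x(0)\|$.

### 4.2 Unbounded overshoot below the threshold

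Consider two modes and a single switch, from 1 to 2. Put
$$\Delta=\Theta_2-\Theta_1,\qquad q=T-d+1 .$$
At time $k_1+q$ the window contains fewer than $d$ old samples for the first time. We say that the length $T$ *fails* for the pair if there is $x(0)\ne0$ such that, for every $\delta>0$, every $k_1\ge T+n$ and all offline data as in Assumption 3,
$$\mathbb P\big(\|x(k_1+q+1)\|>R\big)>0\qquad\text{for all }R>0 .$$
In that case neither the gain nor the overshoot has a deterministic bound, however small the excitation and however late the switch.

Suppose that $F_1$ has a nonzero eigenvalue. This holds whenever $A_1$ is invertible, because Lemma 1(i) gives $K_1=-B_1^\top\Pi_1F_1$ and hence
$$A_1=(I+B_1B_1^\top\Pi_1)F_1 .\tag{7}$$
Put $e=1$ if $F_1$ has a nonzero real eigenvalue, and $e=2$ otherwise. Choose an $F_1$-invariant subspace $\mathcal E$ of dimension $e$ on which $F_1$ is invertible, and a nonzero $v\in\mathcal E$.

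For the construction, shift time so that the switch occurs at $t=0$. For $t\le0$ let $\bar x(t)=(F_1|_{\mathcal E})^tv$ and $\bar u(t)=K_1\bar x(t)$. The samples of this reference trajectory before the switch lie in
$$\mathcal N=\{(K_1x,x,F_1x):x\in\mathcal E\}.$$
Extend it in mode 2 with inputs $\bar u(1),\dots,\bar u(q-1)$, and put
$$\mathcal S_t=\mathcal G_1+\operatorname{span}\{\bar w(0),\dots,\bar w(t-1)\}.$$
Call the extension a *continuation* if

(C1) $\Delta\bar z(0),\dots,\Delta\bar z(q-1)$ are linearly independent;

(C2) $\|\bar u(t)-K[\mathcal S_t]\bar x(t)\|<\delta\|\bar x(t)\|$ for $0\le t<q$.

By (C1), $\dim\mathcal S_q=T+1$. The next lemma rests on the fact that an arbitrarily small excitation before the switch can select which hyperplane of $\mathcal S_q$ the window sees.

**Lemma 4.** Fix a continuation. Let $\varphi$ be a real functional with $D_1\ne0$ that vanishes on $\mathcal N$ and on $\bar w(0),\dots,\bar w(q-1)$. Suppose that $\mathcal R^*=\mathcal S_q\cap\ker\varphi$ is stabilizable. If the closed loop starts from $\bar x(-k_1)$, then
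$$(A_2+B_2K[\mathcal R^*])\,\bar x(q)$$
belongs to the support of the law of $x(q+1)$.

**Theorem 4.** Let mode 1 be controllable, suppose that $F_1$ has a nonzero eigenvalue, and let $e$ be as above.

(i) Let $1\le r\le n-e$. For almost every $(G,H)\in\mathbb R^{n\times r}\times\mathbb R^{r\times d}$, the mode $\Theta_2=\Theta_1+GH$ is controllable, $r_{12}=r$, and every $T$ with $n+m\le T<n+m+r$ fails.

(ii) Let $n\ge2$, $e=1$ and $\Theta_2=c\,\Theta_1$ with $c\notin\{0,1\}$. Then $r_{12}=n$ and $T=2n+m-1$ fails.

Consequently, for $n\ge2$ and $1\le r\le n$, every $T\in[n+m,\ n+m+r-1]$ fails for some pair of controllable modes with jump rank at most $r$.

**Proof.** We first describe how to obtain continuations. Suppose that a nonzero polynomial in $\bar u(1),\dots,\bar u(q-1)$ has the property that, wherever it does not vanish, (C1) holds and $\bar x(t)\ne0$ for $0\le t<q$. Choose the inputs one at a time in the nonempty open balls given by (C2), keeping the polynomial nonzero in the remaining variables. For every $\delta>0$, this gives a continuation at which the polynomial does not vanish.

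(i) Here $1\le q\le r$. We require (C1) and
$$\dim\big(\mathcal E+\operatorname{span}\{\bar x(1),\dots,\bar x(q)\}\big)=e+q .\tag{8}$$
Together they say that a product of two Gram determinants is nonzero. This product is a polynomial in $G$, $H$ and the inputs.

To show that it is not identically zero, take $\bar u(t)=0$ for $t\ge1$. Choose $\bar x(1),\dots,\bar x(q)$ successively so that (8) holds and the vectors $\bar x(t+1)-\Theta_1\bar z(t)$ are independent. Each choice only has to avoid two proper affine subspaces. The regressors $\bar z(0),\dots,\bar z(q-1)$ are independent, so some $\Delta$ of rank $q\le r$ maps them to these vectors.

Thus, for almost every $(G,H)$, there is a continuation satisfying (8). The rank condition and controllability of mode 2 also hold almost everywhere, the latter because it holds at $GH=0$.

Let $\mathcal X=\mathcal E+\operatorname{span}\{\bar x(1),\dots,\bar x(q-1)\}$ and $h=\dim\mathcal X$. By (8), $\bar x(q)\notin\mathcal X$, and there is a matrix $\bar K$ that agrees with $K_1$ on $\mathcal E$ and satisfies $\bar K\bar x(t)=\bar u(t)$ for $0\le t<q$. Fix $g$ with $g^\top B_2\ne0$. For $\theta\ne0$ and $\eta\in\mathcal X^\perp$, define
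$$\varphi(u,x,y)=\theta\,g^\top B_2(u-\bar Kx)+\eta^\top x=:\xi^\top z .$$
This functional vanishes on $\mathcal N$ and on the continuation, and it has $D_1\ne0$. The vectors $\xi$ fill an open subset of a space of dimension $n-h+1$.

We claim that $\mathcal R^*$ is stabilizable for almost every $(\theta,\eta)$. With $\mathcal V=\operatorname{span}\{\Delta\bar z(t):0\le t<q\}$,
$$\mathcal R^*=\{(z,\Theta_1z+y'):\ \xi^\top z=0,\ y'\in\mathcal V\}.$$
This is the set of transitions of a linear system with state $x$ and free input in $\ker(g^\top B_2)\times\mathcal V$. If it is not stabilizable, then some $\pi^\top(y-\zeta x)$ with $\pi\ne0$ and $|\zeta|\ge1$ vanishes on it.

Since $\mathcal N\subseteq\mathcal R^*$ and $F_1$ is Schur, such a $\pi$ annihilates $\mathcal E$. Since $\bar w(t)\in\mathcal R^*$ for $0\le t<q$, it also annihilates $\bar x(1),\dots,\bar x(q)$. So $\pi$ lies in a fixed space of dimension $n-h-1$. Moreover, the nonzero row $\pi^\top[B_1\ \ A_1-\zeta I]$ vanishes on $\xi^\perp$, and so equals $\xi^\top$ after rescaling $\pi$. The exceptional $\xi$ therefore lie in a variety of dimension at most $n-h$. This proves the claim.

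Finally, the graph of an admissible pair lies in $\ker\varphi$, so
$$g^\top B_2\big(K[\mathcal R^*]-\bar K\big)\bar x(q)=-\eta^\top\bar x(q)/\theta .$$
Because $\bar x(q)\notin\mathcal X$, the right side is unbounded on every set of $(\theta,\eta)$ of full measure. Lemma 4 shows that $T$ fails.

(ii) Here $q=n$ and $F_1v=\lambda_0v$ with $\lambda_0\ne0$. Thus
$$\bar x(1)=c\lambda_0v,\qquad \Delta\bar z(t)=(1-1/c)\,\bar x(t+1).$$
Some inputs make $\bar x(1),\dots,\bar x(n)$ independent. Indeed, as in [12], if no input leads out of the span of the states obtained so far, that span is $A_2$-invariant and contains $\operatorname{im}B_2$. Hence a continuation exists, and $\mathcal S_n=\mathbb R^{d+n}$.

Let $\mathcal M=\mathcal N+\operatorname{span}\{\bar w(0),\dots,\bar w(n-1)\}$. Choose $\eta$ orthogonal to $\bar x(1),\dots,\bar x(n-1)$ with $\eta^\top\bar x(n)=1$. As $n\ge2$, we also have $\eta^\top v=0$. So $\eta^\top x$ vanishes on $\mathcal M$.

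Consider the vector space of functionals $\psi=b^\top u+a^\top x+\omega^\top y$ that vanish on $\mathcal M$. The $n+1$ vectors $(v,\lambda_0v)$ and $(\bar x(t),\bar x(t+1))$, $0\le t<n$, are independent because $c\ne1$. So every $b$ occurs, and some $\psi$ has $B_2b\ne0$. By (C1), $\mathcal M\cap\mathcal G_1=\mathcal N$, which contains no nonzero vector $(u,0,B_1u)$. So some $\psi$ has $D_1\ne0$. A vector space is not the union of two proper subspaces, so we can fix $\psi$ with both properties.

For $\theta\ne0$ put $\varphi=\psi+\eta^\top x/\theta$. Then $\mathcal R^*=\ker\varphi$ is stabilizable, since $b\ne0$ allows $F=0$. The minimization in Lemma 1(i) gives
$$K[\mathcal R^*]\bar x(n)=-\frac{1/\theta+a^\top\bar x(n)}{\|b\|^2+\omega^\top\Pi^{-1}\omega}\,b .$$
The denominator is at most $\|b\|^2+\|\omega\|^2$. Hence $\|B_2K[\mathcal R^*]\bar x(n)\|\to\infty$ as $\theta\to0$, and Lemma 4 applies.

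For the last statement, take a controllable mode with $\det A_1<0$. By (7), $\det F_1<0$, so $e=1$. Use (i) with jump rank $q=T-d+1$ if $q<n$, and (ii) if $q=n$. ∎

### 4.3 Almost sure convergence below the threshold

The large overshoots of Theorem 4 are rare enough for slow switching to absorb them. Let $\mathcal F_k$ be generated by $\varepsilon(0),\dots,\varepsilon(k-1)$. For $s\ge1$ put
$$a_s=k_s-T-n,\qquad Y_s=\max_{k\in[a_s,\,k_s+T]}\frac{\|x(k)\|}{\|x(a_s)\|}.$$

**Lemma 5.** There are $c_0,\vartheta>0$, depending only on the modes, $T$ and $\delta$, such that $\mathbb E[Y_s^\vartheta\mid\mathcal F_{a_s}]\le c_0$ whenever $\tau\ge2T+n$.

**Theorem 5.** Let $T\ge n+m$, $\delta<\bar\delta$ and $\lambda\in(\alpha,1)$. There is $\bar\tau$, depending only on the modes, $T$, $\delta$ and $\lambda$, such that for $\tau\ge\bar\tau$, almost surely (2) is always feasible and
$$\sup_{k\ge0}\lambda^{-k}\|x(k)\|<\infty .$$

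**Proof.** Let $\tau\ge2T+n$. Feasibility follows from Lemmas 1 and 2 and from Theorem 1(iii), applied to the last $d$ samples of each window.

The blocks of steps $[a_s,k_s+T-1]$ are disjoint, and all steps outside them are regular. By (5),
$$\|x(k)\|\le\beta\alpha^k\|x(0)\|\prod_{s:\,a_s<k}\beta\alpha^{-(2T+n)}Y_s .$$
There are at most $k/\tau+1$ factors, and $Y_s$ is $\mathcal F_{a_{s+1}}$-measurable. Lemma 5 and successive conditioning give
$$\mathbb E\big(\lambda^{-k}\|x(k)\|\big)^\vartheta\le(\beta\|x(0)\|)^\vartheta(\alpha/\lambda)^{\vartheta k}c_1^{\,k/\tau+1},$$
with $c_1\ge1$ independent of $\tau$. For $\tau$ large the right side is summable in $k$, which proves the claim. ∎

## 5 Case studies

The statements in this section follow from the theorems and hold almost surely. No simulation is involved.

### 5.1 The flight control model of [1]

The F-18 model in [1, Sec. 5.1] has $n=m=2$ and $\det(A_2-A_1)=0.00608$, so $r=2$. With the length $T=15$ used there, Theorem 2(ii) and Remark 1 show that the gain is exactly zero from step 2 to step 13 after each switch. The new LQR gain is in force from step 15.

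The length $T=6$ has the same gain bound. The gain is then zero from step 2 to step 4, and the new LQR gain is in force from step 6.

### 5.2 Stabilization by shortening the window

Let $x(k+1)=2x(k)\pm u(k)$ and $\delta=0.01$. After the first switch, let the sign alternate every $\tau_0$ steps, where $6\le\tau_0\le9$. Both LQR loops have the pole $F=(3-\sqrt5)/2$.

For $3\le T\le\tau_0$, each interval between switches consists of one step with the old gain, $T-1$ steps with zero gain, and $\tau_0-T$ steps with the correct gain. Over this interval $|x|$ is multiplied by a number between the two values
$$(4-F\pm\delta)(2\pm\delta)^{T-1}(F\pm\delta)^{\tau_0-T}.$$
For $T=n+m+r=3$ the upper value is below $0.89$, so the loop is exponentially stable.

The condition of [1] requires $T\ge5$. For $5\le T\le\tau_0$ the lower value exceeds $1.08$. For $T>\tau_0$, every window after the first switch contains a trajectory of type $(2,1)$ or $(1,2)$, so the gain stays at zero. The state therefore diverges for every $T\ge5$.

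## 6 Conclusions

The sliding-window LQR controller does not need enough data to identify either of the modes in its window. For controllable modes, random excitation and slow switching, its gain is bounded once $T\ge n+m+r$. For $n\ge2$ this threshold is exact in the worst case. Between $n+m$ and the threshold, sufficiently slow switching and small excitation still give almost sure exponential convergence, but a deterministic bound on the overshoot can fail. A counterpart of the threshold for noisy data and regularized programs remains to be found.

## Appendix

*Proof of Lemma 1.* (i) Extend $J$ by its defining series to all pairs whose graph lies in $\mathcal R$. The extension is lower semicontinuous, is infinite when $F$ is not Schur, and satisfies
$$J(K,F)\ge n+\|K\|^2+\|F\|^2 .\tag{9}$$
So a minimizer $(K,F)$ exists. Let $\Pi$ be its cost matrix. For another pair $(K',F')$ with graph in $\mathcal R$, put
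$$E=I+K'^\top K'+F'^\top\Pi F'-\Pi .$$
If $F'$ is Schur, then $\Pi'-\Pi=\sum_{t\geq0}(F'^\top)^tEF'^t$.

As in policy iteration [14], let $(K'x,F'x)$ be the unique minimizer of $\|u\|^2+y^\top\Pi y$ over $(u,x,y)\in\mathcal R$. It is linear in $x$. For this pair $E\preceq0$, so $F'$ is Schur, and optimality of $(K,F)$ forces $E=0$. Hence $(K',F')=(K,F)$. Every other admissible pair then has $E\succeq0$ and $E\ne0$, and so has larger cost.

(ii) Given a feasible point of (2), put $K=U_{k-1}QP^{-1}$ and $F=X_kQP^{-1}$. The graph of this pair lies in $\mathcal R(k)$, and $P\succeq I+FPF^\top$. So $F$ is Schur and $P\succeq P_F:=\sum_{t\geq0}F^t(F^\top)^t$. Therefore
$$\gamma\ge\operatorname{Tr}P_F+\operatorname{Tr}(KP_FK^\top)=J(K,F).$$
Conversely, given an admissible pair, choose $Z$ with $U_{k-1}Z=K$, $X_{k-1}Z=I$ and $X_kZ=F$. Then $P=P_F$, $Q=ZP$, $L=KPK^\top$ and $\gamma=J(K,F)$ are feasible.

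(iii) Enlarging the subspace enlarges the admissible set. Now use (9).

(iv) Let $\mathcal R_l\to\mathcal R$, and let $(K,F)$ be optimal for $\mathcal R$. Project the columns of the stacked matrix $(K,I,F)$ orthogonally onto $\mathcal R_l$, and multiply on the right by the inverse of the middle block. For large $l$ this gives admissible pairs that converge to $(K,F)$. So $\limsup\gamma[\mathcal R_l]\le\gamma[\mathcal R]$. By (9) the minimizers for $\mathcal R_l$ are bounded. By lower semicontinuity, each of their limit points is optimal for $\mathcal R$, and hence equals $(K,F)$. ∎

*Proof of Lemma 2.* Given the past and $x(k)\ne0$, the input $u(k)$ is uniform on a ball of positive radius. Since $B_i\ne0$, induction shows that $x(k)\ne0$ almost surely and that $(u(0),\dots,u(k))$ has a density. The affine map from the past inputs to $x(a)$ is onto for $a=n$, by controllability and $k_1\ge n$. It remains onto for $a>n$, because each $\Theta_i$ is onto. This proves the density claim.

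Now suppose that $\mathcal R(k)=\mathcal G_{\sigma(0)}$ with $k<k_1$. Then $X_k$ has rank $n$. If the $T-1$ regressors kept for the next window do not span $\mathbb R^d$, they span a hyperplane $(\xi_u,\xi_x)^\perp$. The new regressor lies in this hyperplane with positive conditional probability only if $\xi_u=0$ and $\xi_x^\top x(k)=0$. That would give $\xi_x^\top X_k=0$, a contradiction. Hence $\mathcal R(k+1)=\mathcal G_{\sigma(0)}$ almost surely. ∎

*Proof of Lemma 3.* (a) Extend the trajectory backward by $n$ steps in mode 1. For $t\in[-p,-1]$, the latest input on which $\varphi(w(t))$ depends is $u(t-\nu_1)$. For $\nu_2\le t<q$, it is $u(t-\nu_2)$. The first group of times is negative and the second is nonnegative, so all these times are distinct. The corresponding $p+q-\min(\nu_2,q)$ forms are therefore independent.

(b) Restrict to type $(0,q)$, which is a surjection. Extend backward by $n$ steps in mode 2, and argue as in (a).

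(c) The case $j=0$ is trivial. For $j\ge1$ the condition says that $D_2=0$ and $C_2A_2^lB_2=0$ for $0\le l\le j-2$. The reachable subspaces of a controllable pair grow strictly until they fill $\mathbb R^n$. So the codimension is at least $m+\min(j-1,n)\ge j$. ∎

*Proof of Lemma 4.* Let $\mathcal H=\mathcal G_1\cap\ker\varphi$, which has dimension $d-1$ and contains $\mathcal N$. We first construct a mode-1 trajectory whose last $d-1$ samples span $\mathcal H$, adapting the invariant-subspace argument of [7,12].

Start at the zero state with an input $u^\circ$ such that $D_1u^\circ\ne0$, and call the resulting sample $w^\circ$. Since $D_1\ne0$, every state admits an input whose sample lies in $\mathcal H$. Append such samples, keeping them independent, for as long as possible. Let $\mathcal L$ be their span and $\mathcal X$ the span of their state components.

When the process stops, every sample of $\mathcal H$ at the current state lies in $\mathcal L$. So the current state is in $\mathcal X$, and $(u,0,B_1u)\in\mathcal L$ for all $u\in\ker D_1$. It follows that $\mathcal L+\operatorname{span}\{w^\circ\}$ consists of all samples of $\mathcal G_1$ with state in $\mathcal X$. The successor states of its generators also lie in $\mathcal X$. Thus $\mathcal X$ is $A_1$-invariant and contains $\operatorname{im}B_1$. Controllability gives $\mathcal X=\mathbb R^n$, and hence $\mathcal L=\mathcal H$.

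Place $w^\circ$ at time $-d$, the appended samples at times $[-d+1,-1]$, and zeros before. Denote the input of this trajectory by $\tilde u$. Starting from $\bar x(-k_1)$, apply $\bar u(t)+\theta\tilde u(t)$ for $t<0$ and $\bar u(t)$ for $0\le t<q$. Denote the resulting states and samples by $x_\theta$ and $w_\theta$.

The last $d-1$ samples before the switch lie in $\mathcal H$. Their determinant in a basis of $\mathcal H$ is a polynomial in $\theta$ with a nonzero coefficient of $\theta^{d-1}$. So they span $\mathcal H$ for all small $\theta\ne0$. The data space at time $q$ is then
$$\mathcal R_\theta=\mathcal H+\operatorname{span}\{w_\theta(0),\dots,w_\theta(q-1)\}.$$
By (C1), it has dimension $T$ for small $\theta$ and converges to $\mathcal R^*$ as $\theta\to0$.

It remains to realize these inputs in closed loop. For $t<q$ the window contains at least $d$ samples of mode 1. By Lemma 2 and Theorem 1(i), almost surely
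$$K(t)=K\big[\mathcal G_1+\operatorname{span}\{w(l):0\le l<t\}\big],\qquad t<q .$$
We may therefore define these gains by this formula without changing the law of the trajectory.

By (C1), (C2) and Lemma 1(iv), for small $\theta\ne0$ the constructed inputs are produced by excitations in the open ball of radius $\delta$. Append $\varepsilon(q)=0$. Near this excitation sequence, $x(q+1)$ is a continuous function of the excitations, again by Lemma 1(iv). Every neighborhood of the sequence has positive probability. So $(A_2+B_2K[\mathcal R_\theta])x_\theta(q)$ is in the support. The support is closed, and letting $\theta\to0$ finishes the proof. ∎

*Proof of Lemma 5.* Write $a=a_s$, condition on $\mathcal F_a$, and rescale so that $\|x(a)\|=1$. Call a nonnegative variable $Y$ *tame* if $\mathbb P(Y>R)\le cR^{-c'}$ for all $R\ge1$. Here and below, $c,c'>0$ denote constants that depend only on the modes, $T$ and $\delta$. Finite sums and products of tame variables are tame, and a tame variable has a bounded moment of some positive order. The states are linear in $x(a)$ and the inputs, so it suffices to show that $\|u(k)\|$ is tame for $k\in[a,k_s+T-1]$.

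First, $1/\|x(k)\|$ is tame on this interval. Indeed, take a unit vector $g$ with $\|g^\top B_{\sigma(k)}\|=\|B_{\sigma(k)}\|$. Given $\mathcal F_k$, the variable $g^\top x(k+1)/\|x(k)\|$ has a density bounded by $c$, whatever the gain. So each ratio $\|x(k)\|/\|x(k+1)\|$ is tame.

We now use induction on $k$. For $k\le k_s$ and for $k\ge k_s+d$, the data space almost surely contains the graph of a mode, so $\|K(k)\|\le\kappa$. Let $k_s<k<k_s+d$, and suppose that
$$\mathbf u=(u(a),\dots,u(k-1))\in\mathbb R^\ell$$
has tame norm. We must show that $\|K(k)\|$ is tame.

The last $d$ samples form a trajectory of a type $(p,q)$ with $p+q=d$. Its coordinates are $M_1x(a)+M_2\mathbf u$ for fixed matrices $M_1,M_2$. The matrix $M_2$ is onto because $k-d\ge a+n$. By Theorem 1(iii), these samples almost surely span the graph of a controllable pair, whose entries are rational functions of the coordinates.

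The LQR cost of this pair is at most the total cost of steering the $n$ unit vectors to zero in $n$ steps with minimum input energy. That cost is also a rational function of the coordinates. Lemma 1(iii) therefore gives
$$\|K(k)\|^2\le |f_1|/|f_2|,$$
where $f_1$ and $f_2\not\equiv0$ are fixed polynomials evaluated at $M_1x(a)+M_2\mathbf u$. The numerator is tame, so it remains to treat $1/|f_2|$. We may assume that $b=\deg f_2\ge1$.

As a polynomial in $\mathbf u$, the denominator has a homogeneous part of degree $b$ that is nonzero and does not depend on $x(a)$. Fix a direction in which this part is nonzero. On every line in that direction, $f_2$ is a univariate polynomial of degree $b$ with the same leading coefficient. So the set $\{|f_2|\le h\}$ has length at most $c\,h^{1/b}$ on each such line.

Let $\Omega_R$ be the event that $\|\mathbf u\|\le R$ and $\|x(t)\|\ge1/R$ for $t\in[a,k-1]$. Its complement has probability at most $cR^{-c'}$. On $\Omega_R$, the density of $\mathbf u$ is at most $cR^\ell$. Hence
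$$\mathbb P(|f_2|\le h)\le cR^{-c'}+cR^{2\ell}h^{1/b}.$$
Taking $R=h^{-1/(4\ell b)}$ for $0<h\le1$ shows that $1/|f_2|$ is tame. Thus $\|K(k)\|$ and $\|u(k)\|$ are tame. There are finitely many pairs of modes and values of $k-a$, so the constants are uniform. ∎

## References

[1] M. Rotulo, C. De Persis and P. Tesi. Online learning of data-driven controllers for unknown switched linear systems. arXiv:2105.11523, 2021.

[2] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4):325–329, 2005.

[3] C. De Persis and P. Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Transactions on Automatic Control*, 65(3):909–924, 2020.

[4] C. De Persis and P. Tesi. Low-complexity learning of linear quadratic regulators from noisy data. arXiv:2005.01082, 2020.

[5] W. Liu, Y. Li, J. Sun, G. Wang and J. Chen. Robust control of unknown switched linear systems from noisy data. arXiv:2311.11300, 2023.

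[6] J. Eising, S. Liu, S. Martínez and J. Cortés. Data-driven mode detection and stabilization of unknown switched linear systems. arXiv:2303.11489, 2023.

[7] H. J. van Waarde. Beyond persistent excitation: Online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6:319–324, 2022.

[8] H. J. van Waarde, C. De Persis, M. K. Camlibel and P. Tesi. Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Systems Letters*, 4(3):602–607, 2020.

[9] L. Bako. Analysis of the least sum-of-minimums estimator for switched systems. arXiv:2009.04213, 2020.

[10] G. Giacomelli, V. G. Lopez, S. Formentin, M. A. Müller and V. Breschi. Beyond shrinkage: Foundations of data-driven control for piecewise affine systems. arXiv:2605.23524, 2026.

[11] X. Zeng, L. Bako and N. Ozay. Noise sensitivity of the semidefinite programs for direct data-driven LQR. arXiv:2412.19705, 2024.

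[12] M. L. J. Hautus. A simple proof of Heymann's lemma. *IEEE Transactions on Automatic Control*, 22(5):885–886, 1977.

[13] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In *Proceedings of the 38th IEEE Conference on Decision and Control*, 1999.

[14] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4):382–384, 1971.
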